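\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Limited Independence for RP-ADMM]{Limited Independence for RP-ADMM: A $\log\log m$ Threshold for Convergence in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-block ADMM, random permutation, $k$-wise independence, derandomization}

\begin{abstract}
Randomly permuted ADMM with $m$ blocks converges in expectation on nonsingular linear systems, and this has been attributed to the symmetry of the random order. We determine, up to a constant factor, how much independence is needed besides symmetry. Suppose that the blocks are sorted by $k$-wise independent uniform keys, and that each order is as likely as its reverse. If $k\ge 2\log_2\log_2m+C$, the expected iterates converge on every nondegenerate equality constrained convex quadratic program, for every dual step up to the penalty. For $k=\lfloor\frac14\log_2\log_2m\rfloor$, any fixed ratio of dual step to penalty, and large $m$, there are such keys and a nonsingular linear system, with unrestricted block sizes, on which the expected iterates diverge. Such a system also exists for every symmetric distribution on $o(m^{1/6})$ orders, whereas $O(\log m\log\log m)$ random bits per iteration suffice for convergence in expectation.
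\end{abstract}

\maketitle

\section{Introduction.}

The alternating direction method of multipliers (ADMM) solves a large constrained problem one block of variables at a time \cite{boyd}. We work with the quadratic model
\begin{equation}\label{equ:qp}
\begin{aligned}
\min&\quad \tfrac12x^T\Theta x+\varphi^Tx\\
\mbox{s.t.}&\quad Ax=\sum_{i=1}^mA_ix_i=b.
\end{aligned}
\end{equation}
Here $m\ge2$ and $\Theta\succeq0$. The problem is assumed \emph{nondegenerate}: $A$ has full row rank and $\Theta+A^TA\succ0$. A \emph{nonsingular linear system} is the case of zero objective and square $A$. For a penalty $\beta>0$, put
\[
\mathcal L(x,\lambda)=\tfrac12x^T\Theta x+\varphi^Tx+\lambda^T(Ax-b)+\tfrac\beta2|Ax-b|^2 .
\]
Every distribution $\mu$ on the orders of $[m]=\{1,\ldots,m\}$ gives a version of ADMM.

\begin{algorithm}[H]
\caption{ADMM with order distribution $\mu$ and dual step $\omega>0$}\label{algo:admm}
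\begin{enumerate}
\item Draw $\sigma$ from $\mu$, independently of the earlier iterations.
\item For $i=\sigma(1),\ldots,\sigma(m)$, minimize $\mathcal L$ over $x_i$, keeping the other variables at their latest values.
\item Replace $\lambda$ by $\lambda+\omega(Ax-b)$.
\end{enumerate}
\end{algorithm}

With one fixed order the scheme can diverge already for three blocks \cite{chyy}. Uniform $\mu$ and $\omega=\beta$ give RP-ADMM. Sun, Luo and Ye \cite{sly} proved that on nonsingular linear systems it \emph{converges in expectation}, which means that the expected iterates converge to the solution. Chen, Li, Liu and Ye \cite{clly} extended this to quadratic objectives.

Xu, Xu and Ye \cite{xxy} explain this convergence by the symmetry that the shuffle creates. Their deterministic method S-ADMM makes a forward and a backward sweep, and it converges on nonsingular linear systems for $0<\omega<2\beta$. Its speed is studied in \cite{xxs}, and its interpretation as an inexact Uzawa method in \cite{jpx}. S-ADMM solves $2m-1$ subproblems per iteration instead of $m$. For a single sweep, the most economical convergent distribution we know from the literature is the Bernoulli order of \cite[Section 2.5]{sly}. It assigns each block to the forward or the backward sweep by a coin flip, and so uses about $m$ random bits.

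In this paper we ask how far the derandomization can go without a second sweep. Call $\mu$ \emph{symmetric} if every order is as likely as its reverse. We measure the remaining randomness by $k$-wise independence, as is customary for hashing algorithms \cite{pt}. Fix $\omega/\beta\in(0,1]$, and let $k^*(m)$ be the least $k$ such that every symmetric $k$-wise independent order gives convergence in expectation on all problems \eqref{equ:qp}, with blocks of any size. Our main result is that, for large $m$,
\begin{equation}\label{equ:main}
\tfrac14\log_2\log_2m\le k^*(m)\le2\log_2\log_2m+C,
\end{equation}
where $C$ is an absolute constant. Thus symmetry does not suffice, even together with any fixed degree of independence, but very little more does. The double logarithm has the same source in both bounds: from one degree of dependence to the next, a certain error is squared.

We also count orders. The upper bound yields an explicit symmetric list of $m^{O(\log\log m)}$ orders that works for all problems \eqref{equ:qp}. In contrast, every symmetric list of $o(m^{1/6})$ orders fails on some linear system. With high probability, so does a random list of any polynomial length, taken with its reverses. Hoza, Pyne and Vadhan \cite{hpv} found a similar advantage of explicit over random constructions for permutation branching programs of unbounded width.

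Section \ref{sect:upper} defines the limited independence scheme and proves the upper bound. Section \ref{sect:lower} constructs the counter-examples.

\section{$k$-Wise Independent RP-ADMM.}\label{sect:upper}

A random order is \emph{$k$-wise independent}, for $k\ge2$, if it can be generated as in step (1) below.

\begin{algorithm}[H]
\caption{$k$-wise independent RP-ADMM}\label{algo:k}
\begin{enumerate}
\item Draw keys $t_1,\ldots,t_m$, each uniform on $[0,1]$, such that any $k$ or fewer of them are independent. Let $\sigma$ list the blocks by increasing key.
\item Perform steps (2) and (3) of Algorithm \ref{algo:admm}.
\end{enumerate}
\end{algorithm}

Replacing all $t_i$ by $1-t_i$ on one fair coin flip makes the order symmetric and preserves $k$-wise independence. The definition includes every random permutation in which any $k$ blocks occupy uniformly distributed positions: attach $m$ sorted independent uniform numbers to the positions.

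We first put the iteration in matrix form. Let $G=\Theta+\beta A^TA$ and $B=AG^{-1/2}$, so that $\beta B^TB\preceq I$. Let $Q_i$ be the orthogonal projection onto the span of the columns of $G^{1/2}$ that belong to block $i$, and set
\begin{equation}\label{equ:T}
P_i=I-Q_i,\qquad P_\sigma=P_{\sigma(m)}\cdots P_{\sigma(1)},\qquad T=\E P_\sigma .
\end{equation}
Reversing $\sigma$ transposes $P_\sigma$, so $T$ is symmetric when $\mu$ is. Let $(x^*,\lambda^*)$ be the KKT point, $e=G^{1/2}(x-x^*)$ and $\nu=\lambda-\lambda^*$. Up to a term independent of $e$, we have $\mathcal L=\frac12|e+B^T\nu|^2$. Minimizing over $x_i$ applies $P_i$ to $e+B^T\nu$. Hence the expected errors obey
\begin{equation}\label{equ:iter}
e^{n+1}=Te^n-(I-T)B^T\nu^n,\qquad \nu^{n+1}=\nu^n+\omega Be^{n+1}.
\end{equation}
The next criterion is essentially the eigenvalue computation of \cite{sly,clly,xxy}.

\begin{theorem}\label{thm:spec}
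Let $\mu$ be symmetric and $c=\omega/\beta$. If $\lambda_{\min}(T)>-\frac{2-c}{2+c}$, the expected iterates converge linearly to $(x^*,\lambda^*)$. If \eqref{equ:qp} is a nonsingular linear system and $\lambda_{\min}(T)<-\frac{2-c}{2+c}$, they grow exponentially from almost every starting point.
\end{theorem}

\begin{proof}
Let $H=I-T$. A vector fixed by some $P_\sigma$ is fixed by every $P_i$ and is therefore zero. So $H\succ0$. Let $z$ be an eigenvalue of \eqref{equ:iter} with eigenvector $(e,\nu)$. If $z=1$, then $Be=0$ and $e=-B^T\nu$, which forces $e=0$ and $\nu=0$. Thus $z\ne1$, $\nu=\omega zBe/(z-1)$, $e\neq0$, and
\[
(z-1)^2H^{-1}e+(z-1)e+\omega zB^TBe=0 .
\]
Taking the inner product with $e$ gives
\begin{equation}\label{equ:quad}
z^2-(2-\xi-\kappa)z+1-\xi=0,\qquad 0<\xi\le\lambda_{\max}(H),\quad0\le\kappa\le c\xi .
\end{equation}
This polynomial equals $\kappa$ at $1$ and $4-2\xi-\kappa$ at $-1$. The first hypothesis says that $(2+c)\lambda_{\max}(H)<4$. Then $|1-\xi|<1$ and the value at $-1$ is positive. If $\kappa>0$, both roots lie in the open unit disc. If $\kappa=0$, then $z=1-\xi$.

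For a nonsingular linear system, $\beta B^TB=I$. Taking $e$ to be a top eigenvector of $H$ shows that both roots of \eqref{equ:quad} with $\xi=\lambda_{\max}(H)$ and $\kappa=c\xi$ are eigenvalues. Under the second hypothesis one of them is less than $-1$.
\end{proof}

\begin{remark}\label{rem:avg}
For S-ADMM the role of $T$ is played by $P_\sigma^TP_\sigma$. The range $0<\omega<2\beta$ in \cite{xxy} uses that this matrix is positive semidefinite as well as symmetric. Note also that \eqref{equ:iter} describes the deterministic method which runs all the sweeps in the support of $\mu$ from the same point and averages their results. Our statements about expected iterates therefore hold for the actual iterates of that method.
\end{remark}

From now on $P_1,\ldots,P_m$ are arbitrary orthogonal projections on a Euclidean space, and we keep the notation \eqref{equ:T}. We write $\|X\|^2=\E|X|^2$. A function of several variables has \emph{degree at most $j$} if it is a sum of functions of at most $j$ variables each.

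The main step is to show that half a sweep is close to a function of low degree. Following the low degree parts of a product factor by factor is a familiar device for branching programs \cite{fk}. The degree $\log\log m$ comes from the square root in \eqref{equ:sqrt} below.

\begin{lemma}\label{lem:low}
Let $J\ge1$ be an integer, $d=J+\lceil\log_2\log_2m\rceil$, and let $q\ge4m^2$ be even. Let $t_1,\ldots,t_m$ be uniform on $\{1,\ldots,q\}$ and $(2d+2)$-wise independent. Apply to a fixed unit vector those $P_i$ with $t_i\le q/2$, in lexicographic order of $(t_i,i)$, and call the result $X$. Then some function $p$ of the keys, of degree at most $d$, satisfies
\[
\|X-p\|^2\le\rho_J:=56/\sqrt{\ln(J+2)} .
\]
\end{lemma}

\begin{proof}
We build $X$ in steps $(s,i)$, where $1\le s\le q/2$ and $1\le i\le m$, taken lexicographically. Step $(s,i)$ replaces the current vector $X$ by $X^+=X-\one[t_i=s]Q_iX$. Just before this step, put
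\[
\hat t_{i'}=\min(t_{i'},s+1)\quad(i'<i),\qquad \hat t_{i'}=\min(t_{i'},s)\quad(i'\ge i).
\]
Let $R_j$ be the squared distance from the current $X$ to the functions of degree at most $j$ of the current $\hat t_1,\ldots,\hat t_m$. Initially $R_j=0$. Let $r_j$ be the largest value of $R_j$ during the process, including its end.

For $\alpha\subset[m]$, let $\mathcal V_\alpha$ be the Hoeffding space, spanned by the products of one mean zero function of each $t_{i'}$, $i'\in\alpha$, with vector coefficients. By the independence assumption, the spaces with $|\alpha|\le d+1$ are mutually orthogonal.

\emph{One step.} Fix $(s,i)$. For $l\le d$, let $\chi$ run through an orthonormal basis of the span of the products of $l$ scalar mean zero functions of distinct variables $\hat t_{i'}$, $i'\ne i$. These functions, for all $l\le d$ together, remain orthonormal after conditioning on $t_i$. Define the tuples of vectors
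\[
h_l(v)=\big(\E[\chi X\mid t_i=v]\big)_\chi,\qquad g_l=h_l(s),\qquad f_l=\E[h_l(t_i)\mid t_i\ge s],\qquad \bar h_l=\E h_l(t_i).
\]
Projections act on tuples entry by entry. Bessel's inequality gives $|h_l(v)|\le1$ and
\begin{equation}\label{equ:loss}
\|X\|^2-\|X^+\|^2\ge\frac1q\sum_{l\le d}|Q_ig_l|^2 .
\end{equation}
For $j\le d$, orthogonality gives
\[
R_j=\|X\|^2-|\bar h_j|^2-\sum_{l<j}\big\|\E[h_l(t_i)\mid\hat t_i]\big\|^2 .
\]
The step splits the event $\{t_i\ge s\}$ into $\{t_i=s\}$ and $\{t_i>s\}$. This raises the $l$th term of the sum by at least $|g_l-f_l|^2/q$. The step also replaces $h_l(s)$ by $P_ig_l$. This lowers that term by $|Q_ig_l|^2/q$, and it turns $\bar h_j$ into $\bar h_j-Q_ig_j/q$. With \eqref{equ:loss}, we obtain
\begin{equation}\label{equ:step}
q(R_j^+-R_j)\le|Q_ig_j|^2+2\ip{\bar h_j-g_j}{Q_ig_j}-\sum_{l<j}|g_l-f_l|^2 .
\end{equation}

\emph{Summation.} With sums over all steps, define
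\[
L_j=\frac1q\sum|Q_ig_j|^2,\qquad D_j=\frac1q\sum|g_j-f_j|^2,\qquad F_j=\frac1q\sum|f_j-\bar h_j|^2 .
\]
Then $\sum_{j\le d}L_j\le1$ by \eqref{equ:loss}, and $D_j\le2m$. The quantity $D_j$ measures how well the current vector predicts the next block. It vanishes for independent keys.

To bound $F_j$, let $\Gamma_i$ be the projection onto the sum of the $\mathcal V_\alpha$ with $i\in\alpha$ and $|\alpha|=j+1$. Since $\Pr(t_i\ge s)\ge\frac12$,
\[
|f_j-\bar h_j|^2\le2\|h_j(t_i)-\bar h_j\|^2\le2\|\Gamma_iX\|^2 .
\]
Let $X^0$ be the vector before step $(s,1)$. Then $\sum_i\|\Gamma_iX^0\|^2\le(j+1)r_j$. At every step $(s,i)$ we have $\|X-X^0\|^2\le4m/q\le1/m$, because $X=X^0$ unless some key equals $s$. The triangle inequality, followed by summation over $s$, gives
\[
\sqrt{F_j}\le\sqrt{(j+1)r_j}+1 .
\]
Put $D_{-1}=0$ and $M_j=\max(r_j,D_{j-1})$. Sum \eqref{equ:step} up to an arbitrary step and use the Cauchy--Schwarz inequality. The result is
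\[
M_j\le L_j+2\sqrt{L_j}\Big(\sqrt{D_j}+\sqrt{(j+1)M_j}+1\Big).
\]
As $2\sqrt{(j+1)L_jM_j}\le M_j/2+2(j+1)L_j$, it follows that
\begin{equation}\label{equ:sqrt}
\max(r_j,D_{j-1})\le(4j+6)L_j+4\sqrt{L_j}\big(\sqrt{D_j}+1\big),\qquad0\le j\le d.
\end{equation}

\emph{Descent in the degree.} In particular $D_{j-1}\le4j+10+4\sqrt{D_j}$. For $j\geq1$ we have $4j+10+32\sqrt{j+1}\le64j$. Starting from $D_d\le2m$, downward induction therefore gives
\[
D_j\le64(j+1)\,m^{2^{j-d}} .
\]
For $j\le J$ this is at most $128(j+1)$. Since $\sum L_j\le1$, some $j\le J$ satisfies
\[
y:=(j+1)L_j\le\Big(1+\frac12+\cdots+\frac1{J+1}\Big)^{-1}\le\frac1{\ln(J+2)}<1 .
\]
For this $j$, \eqref{equ:sqrt} gives $r_j\le6y+50\sqrt y\le\rho_J$.
\end{proof}

For $U\subset[m]$, let $T_U$ be the mean of the product of the $P_i$, $i\in U$, in uniformly random order. Thus $T_{[m]}$ is the matrix of RP-ADMM.

\begin{theorem}\label{thm:fool}
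For every $\epsilon>0$ there is $C(\epsilon)$ with the following property. If $\sigma$ is $k$-wise independent and $k\ge2\log_2\log_2m+C(\epsilon)$, then $\|T-T_{[m]}\|_{\rm op}\le\epsilon$ for all orthogonal projections $P_1,\ldots,P_m$, in every dimension.
\end{theorem}

\begin{proof}
Choose $J$ with $4\sqrt{2\rho_J}+4\rho_J\le\epsilon$, and let $C(\epsilon)=2J+4$. Then $k\ge2d+2$. Replace each key by $\lceil qt_i\rceil$, and fix unit vectors $x,x'$. Let $X$ be the vector of Lemma \ref{lem:low} started from $x$. Let $X'$ be the one started from $x'$ with the reflected keys $q+1-t_i$. Unless two discrete keys coincide, which has probability at most $m^2/(2q)$, we have $\ip{x'}{P_\sigma x}=\ip{X'}{X}$.

The equal mixture of the given law of the keys and the fully independent law is again $k$-wise independent. Apply Lemma \ref{lem:low} to this mixture. It gives functions $p,p'$ of degree at most $d$ that are within $\sqrt{2\rho_J}$ of $X,X'$ under each of the two laws. Under each law, therefore,
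\[
|\E\ip{X'}{X}-\E\ip{p'}{p}|\le2\sqrt{2\rho_J}+2\rho_J .
\]
The function $\ip{p'}{p}$ has degree at most $2d$, so its mean is the same under both laws. Hence $|\ip{x'}{(T-T_{[m]})x}|\le\epsilon+2m^2/q$. Let $q\to\infty$.
\end{proof}

The bound $T_{[m]}\succeq-\frac13I$ of \cite{sly} now settles every fixed ratio $\omega/\beta<1$. For the usual step $\omega=\beta$ we need a margin that does not depend on $m$.

\begin{lemma}\label{lem:margin}
There is an absolute constant $\delta>0$ such that always $T_U\succeq(-\frac13+\delta)I$.
\end{lemma}

\begin{proof}
Take a uniform order of $U$ and flip a fair coin for each block. Let $S$ be the set of heads and $S'$ the set of tails. List $S$ in the given order and then $S'$ in the reverse order. The resulting order $\sigma$ is uniform.

For a unit vector $x$, let $y$ and $y'$ be obtained from $x$ by applying the projections of $S$ and of $S'$, respectively, in the given order. Then $\ip{x}{P_\sigma x}=\ip{y}{y'}$. Processing block $i$ changes $|y|^2+|y'|^2-\ip{y}{y'}$ by $-\frac12|Q_i(y-y')|^2$ on average over its coin. Therefore
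\[
\E|y+y'|^2\le\zeta:=\ip{x}{(I+3T_U)x}.
\]
This recovers $T_U\succeq-\frac13I$ for every $U$. In particular $Z_S=(I-T_S)(I+3T_S)$ satisfies $0\preceq Z_S\preceq\frac43I$.

Let $\Var_U(x)=\E|P_\sigma x-T_Ux|^2$. This is a nonnegative quadratic form, bounded by $\ip{x}{(I-T_U^2)x}$. Given $S$, the vectors $y,y'$ are independent, so
\begin{equation}\label{equ:half}
\E|T_Sx+T_{S'}x|^2+2\,\E\Var_S(x)\le\zeta .
\end{equation}
Below, $o(1)$ refers to $\zeta\to0$ and is uniform in all the data. By \eqref{equ:half}, $\E T_Sx=o(1)$. From $\E\ip{T_Sx}{T_{S'}x}=(\zeta-1)/3$ we get $\E|T_Sx|^2\ge(1-\zeta)/3$. Since $Z_S=I+2T_S-3T_S^2$,
\begin{equation}\label{equ:Z}
\E\ip{x}{Z_Sx}=o(1),\qquad\E|Z_Sx|^2=o(1).
\end{equation}
Consequently, in $L^2$,
\[
\E[P_\sigma x\mid S]=T_{S'}T_Sx=-T_{S'}^2x+o(1)=-\tfrac13(x+2T_{S'}x)+o(1),
\]
and so $\Var_U(x)\ge\frac4{27}-o(1)$. Thus $\zeta$ and $\Var_U(x)$ cannot both be small. By homogeneity there is an absolute $\delta_0>0$ such that
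\begin{equation}\label{equ:both}
\Var_U(z)+\ip{z}{(I+3T_U)z}\ge\delta_0|z|^2\qquad\text{for all $U$ and $z$}.
\end{equation}

Apply \eqref{equ:both} to the set $S$ and to $z=(I-T_S)x=\frac13(4x-x')$, where $x'=(I+3T_S)x$. We have
\[
\ip{z}{(I+3T_S)z}\le\tfrac43\ip{x}{Z_Sx},\qquad\Var_S(x')\le\ip{x'}{(I-T_S^2)x'}\le8\ip{x}{Z_Sx}.
\]
With \eqref{equ:half} and \eqref{equ:Z}, this gives $\E|z|^2=o(1)$. But $\E\ip{x}{z}=1-o(1)$. Hence $\zeta$ is bounded below by a positive absolute constant.
\end{proof}

\begin{corollary}\label{cor:upper}
There is an absolute constant $C$ such that, if the order is symmetric and $k\ge2\log_2\log_2m+C$, Algorithm \ref{algo:k} converges in expectation on every nondegenerate problem \eqref{equ:qp} for all $0<\omega\le\beta$. The same holds for Algorithm \ref{algo:admm} with an explicit symmetric distribution that depends only on $m$ and uses $O(\log m\log\log m)$ random bits per iteration.
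\end{corollary}

\begin{proof}
Theorem \ref{thm:fool} with $\epsilon=\delta/2$ gives $\lambda_{\min}(T)\ge-\frac13+\frac\delta2$, so Theorem \ref{thm:spec} applies.

For the second statement, take the least such $k$ and the least power of two $q\ge4m^2/\delta$. Identify the field $\mathbb F_q$ with $\{1,\ldots,q\}$, and let $p$ be a uniform polynomial of degree less than $k$. Its values are uniform and $k$-wise independent \cite{joffe}. Sort the blocks by $(p(i),i)$ and reverse the order on a coin flip. This takes $1+k\log_2q$ bits. Breaking the ties by independent uniform numbers would give a $k$-wise independent order. Ties have probability at most $\delta/8$, so they change $T$ by at most $\delta/4$ in norm.
\end{proof}

\section{Counter-examples}\label{sect:lower}

In this section we produce linear systems for which $T$ has an eigenvalue close to $-1$. The system depends on the distribution, and its block sizes are not restricted. Define
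\[
\gamma(\mu)=\sup\big(-\E\ip{x}{P_\sigma x}\big)\in[0,1],
\]
where the supremum is over all Euclidean spaces, unit vectors $x$ and orthogonal projections $P_1,\ldots,P_m$. Reversing some of the orders does not change $\gamma$.

\begin{lemma}\label{lem:real}
If $\mu$ is symmetric and $\gamma(\mu)>\frac{2-c}{2+c}$, where $c=\omega/\beta$, then on some nonsingular linear system the expected iterates grow exponentially from almost every starting point.
\end{lemma}

\begin{proof}
Take projections with $\lambda_{\min}(T)<-\frac{2-c}{2+c}$. After adding a dimension on which they all vanish, their kernels are nonzero. Let the columns of $A_i^0$ be a basis of $\ker P_i$. Append the rows of $\eta I$ to $(A_1^0,\ldots,A_m^0)$ to get a matrix $A$ of full column rank. As $\eta\to0$, the projection with kernel $\operatorname{range}A_i$ tends to $P_i\oplus I$. So the strict inequality persists for small $\eta>0$.

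These projections are the identity on the orthogonal complement of $\operatorname{range}A$. We may thus restrict them to $\operatorname{range}A$, where $A$ is square in an orthonormal basis. The orthogonal matrix $\sqrt\beta AG^{-1/2}$ identifies them with the projections in \eqref{equ:T}. Now use Theorem \ref{thm:spec}.
\end{proof}

We estimate $\gamma$ by a semidefinite program for the Gram matrix of the iterates, in the manner of performance estimation \cite{dt}. Let $\pos_\sigma(i)=\sigma^{-1}(i)$. A \emph{path} is a family of numbers $y_t(\sigma)$, where $0\le t\le m$ and $\sigma$ lies in the support of $\mu$, such that $y_0$ does not depend on $\sigma$. Its value and its increment at block $i$ are the elements of $L^2(\mu)$ given by
\[
v_i(\sigma)=y_{\pos_\sigma(i)}(\sigma),\qquad u_i(\sigma)=v_i(\sigma)-y_{\pos_\sigma(i)-1}(\sigma).
\]
A path is determined by $y_0$ and the $v_i$, which can be prescribed freely. For each $\sigma$,
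\begin{equation}\label{equ:energy}
2\sum_iu_iv_i=y_m^2-y_0^2+\sum_iu_i^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $K>0$ and $\gamma'>\gamma(\mu)+\frac1{2K}$. There are operators $\Lambda_1,\ldots,\Lambda_m$ on $L^2(\mu)$, of norm at most $K$, such that every path satisfies
\begin{equation}\label{equ:cert}
\gamma'y_0^2+y_0\E y_m+W(y)\ge0,\qquad W(y):=\sum_i\ip{u_i}{\Lambda_iv_i}.
\end{equation}
\end{lemma}

\begin{proof}
First drop the norm bound, and minimize $\gamma'$ subject to \eqref{equ:cert}. This semidefinite program is strictly feasible: take $\Lambda_i=I$ and $\gamma'$ large, and use \eqref{equ:energy}. A strictly feasible semidefinite program has the same value as its dual \cite{vb}. The dual maximizes $-\E\ip{y_0}{y_m}$ over vector valued paths with
\[
|y_0|=1,\qquad\ip{u_i(\sigma)}{v_i(\tau)}=0\quad\text{for all }i,\sigma,\tau .
\]
For such a path, let $P_i$ project onto the span of the vectors $v_i(\tau)$. Then $P_i(v_i-u_i)=v_i$, and so $y_m(\sigma)=P_\sigma y_0$. Thus the value is at most $\gamma(\mu)$. It follows that \eqref{equ:cert} holds with the constant $\gamma'-\frac1{2K}$ and some operators $\Lambda_i^0$. Call their form $W^0$.

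A path with $y_0=0$ and only one nonzero increment $u_i=u$ shows that $\ip{u}{\Lambda_i^0u}\ge0$. Hence $\Lambda_i=K\Lambda_i^0(K+\Lambda_i^0)^{-1}$ exists and has norm at most $K$. Split a given path as $y=y'+y''$, where $y_0'=y_0$ and $v_i'=K(K+\Lambda_i^0)^{-1}v_i$. Then $\Lambda_iv_i=\Lambda_i^0v_i'=Kv_i''$, and \eqref{equ:energy} gives
\[
W(y)=W^0(y')+K\sum_i\ip{u_i''}{v_i''}\ge W^0(y')+\frac K2\E(y_m'')^2 .
\]
Add the inequality for $y'$ to $\frac1{2K}y_0^2+y_0\E y_m''+\frac K2\E(y_m'')^2\ge0$.
\end{proof}

\subsection{A $k$-Wise Independent Order that Diverges.}

Throughout this subsection $m$ is large, and
\[
k=\lfloor\tfrac14\log_2\log_2m\rfloor,\qquad w=\lfloor m^{2/5}\rfloor .
\]
Two different blocks are \emph{near} in $\sigma$ if their positions have cyclic distance at most $w$ modulo $m$. A list of orders is \emph{separated} if, for any two of its members and any block $j$, at most $31k$ blocks are near $j$ in both.

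\begin{theorem}\label{thm:sep}
If $\mu$ is supported on a separated list of $N\le m^{2.2k}$ orders, then $\gamma(\mu)\ge1-o(1)$, uniformly as $m\to\infty$.
\end{theorem}

For a single order this is the classical fact that projections onto slowly turning lines carry $x$ almost to $-x$. We make this half turn in all the orders at once. That violates the orthogonality between different orders, and we repair the violation in $3k$ rounds. Each round roughly squares its total size but concentrates it on the pairs $\sigma=\tau$, where it cancels.

\begin{proof}
For $f,g\in L^2(\mu)$, let $f\otimes g$ be the operator with kernel $f(\sigma)g(\tau)$ with respect to $\mu$. The \emph{defect} of a finite family of paths at block $i$ is the sum of their operators $u_i\otimes v_i$. Let $\mathcal D$ be the sum over $i$ of the trace norms of the defects.

Our family consists of the two paths $\cos(\pi t/m)$ and $\sin(\pi t/m)$, and of further paths with $y_0=0$. Summing \eqref{equ:cert} over the family gives $\gamma(\mu)\ge1-\frac1{2K}-K\mathcal D$ for every $K$. It is therefore enough to achieve $\mathcal D=o(1)$.

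\emph{Construction.} An \emph{item} $(i,f,g)$ stands for a term $f\otimes g$ in the defect at block $i$. The items of level $0$ are $(i,\sqrt m\,u_i,v_i/\sqrt m)$ for the two trigonometric paths. Put $d=3k$, $\eta=1/\ln m$ and
\[
V_0=2\pi^2,\qquad\epsilon_l^2=\eta/V_l,\qquad V_{l+1}=8V_l/\epsilon_l^2 .
\]
Then $V_l$ increases, $\epsilon_l\le1$, and $8V_l/\eta=(16\pi^2/\eta)^{2^l}$. As $2^d\le(\log_2m)^{3/4}$, we have
\begin{equation}\label{equ:V}
V_d=m^{o(1)} .
\end{equation}

For each item $(i,f,g)$ of level $l<d$ we add one sequence, periodic in $t$ modulo $m$. With $\epsilon=\epsilon_l$ and $r\equiv t-\pos_\sigma(i)$, it is
\[
y_t(\sigma)=\begin{cases}
-\epsilon^{-1}g(\sigma)\,(w+1+r)/w,&-w\le r\le-1,\\
\big(\epsilon f(\sigma)-\epsilon^{-1}g(\sigma)\big)(w-r)/w,&0\le r\le w,\\
0,&\text{otherwise.}
\end{cases}
\]
For now we compute its increments cyclically. We will reset $y_0$ to zero at the end. At block $i$ it contributes
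\[
u_i\otimes v_i=\epsilon^2f\otimes f-f\otimes g,
\]
which cancels the item up to $\epsilon^2f\otimes f$. Its contributions at the blocks $j\ne i$ become the items $(j,\sqrt w\,u_j,v_j/\sqrt w)$ of level $l+1$, the \emph{children} of $(i,f,g)$. The total defect at block $j$ is then
\begin{equation}\label{equ:defect}
\sum_{l<d}\epsilon_l^2\sum_{(j,f,g)\text{ of level }l}f\otimes f\ +\sum_{(j,f,g)\text{ of level }d}f\otimes g .
\end{equation}

\emph{Sizes.} Call an item \emph{active} at $\sigma$ if $(f(\sigma),g(\sigma))\ne(0,0)$. A child is active at $\sigma$ only if its parent is active there and their blocks are near in $\sigma$. So among the items of level $l$ at a given block, at most $2(2w)^l$ are active at $\sigma$, and at most $2(31k)^l$ are active at both of two given different orders.

At level $l$ we have $|f|,|g|\le a_l$, where $a_0=\pi/\sqrt m$ and $a_{l+1}=2a_l/(\epsilon_l\sqrt w)$. These numbers satisfy $2m(2w)^la_l^2=V_l$. Hence for each $\sigma$, the sum of $f(\sigma)^2$ over all items of level $l$ is at most $V_l$. The first part of \eqref{equ:defect} therefore contributes at most $d\eta$ to $\mathcal D$.

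\emph{The last level, off the diagonal.} For $\sigma\ne\tau$, the kernel of the second part of \eqref{equ:defect} has absolute value at most $2(31k)^da_d^2$. In dimension $N$ the trace norm is at most $\sqrt N$ times the Hilbert--Schmidt norm. So these entries contribute at most
\[
\sqrt N\,V_d\Big(\frac{31k}{2w}\Big)^{3k}\le m^{1.1k-1.2k+o(k)}=o(1).
\]

\emph{The last level, on the diagonal.} Sum $f(\sigma)^2$, $f(\sigma)g(\sigma)$ or $g(\sigma)^2$ over the items of level $l$ at block $j$. None of the three sums depends on $j$ or $\sigma$. This is clear for $l=0$. It passes to the next level, because the values of a child at $\sigma$ are linear combinations of those of its parent, with coefficients that depend only on $l$ and the cyclic offset $r$.

Let $\Delta_l$ be the sum of the products $fg$. Then $\Delta_0=1-\cos(\pi/m)$. For a periodic sequence, \eqref{equ:energy} reads $2\sum u_jv_j=\sum u_j^2$. So the children $(j,f',g')$ of an item $(i,f,g)$ satisfy, at each $\sigma$,
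\[
\sum f'g'=fg-\frac{\epsilon_l^2}2f^2+\frac1{2w}\sum f'^2 .
\]
Summing over the items gives $m|\Delta_{l+1}-\Delta_l|\le\eta/2+V_{l+1}/(2w)$. The kernel $\Delta_d\one[\sigma=\tau]$ has trace norm $|\Delta_d|$. Thus the diagonal contributes at most
\[
m|\Delta_d|\le\frac{\pi^2}{2m}+\frac{d\eta}2+\frac{dV_d}{2w}.
\]

\emph{The initial values.} At any $(t,\sigma)$, the sum of $y_t(\sigma)^2$ over all the added sequences is at most
\[
\sum_{l<d}(2w+1)\cdot2(2w)^l\cdot wa_{l+1}^2\le\mathcal E:=2dwV_d/m .
\]
Resetting $y_0$ to zero adds $y_m(\sigma)\one[\pos_\sigma(j)=1]$ to $u_j(\sigma)$. By the Cauchy--Schwarz inequality, this changes the defect at $j$ by at most $\mathcal E\sqrt{\Pr(\pos_\sigma(j)=1)}$ in trace norm. The sum over $j$ is at most $\mathcal E\sqrt m\le2dV_dm^{-1/10}$.

By \eqref{equ:V} and $d\eta\to0$, all four contributions are $o(1)$.
\end{proof}

It remains to find a separated list that is also $k$-wise independent.

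\begin{corollary}\label{cor:lower}
For $k=\lfloor\frac14\log_2\log_2m\rfloor$ there are symmetric $k$-wise independent orders, with laws $\mu_m$, such that $\gamma(\mu_m)\to1$. Hence, for every fixed $\omega/\beta>0$ and all large $m$, the expected iterates of Algorithm \ref{algo:k} with this order grow exponentially on some nonsingular linear system, from almost every starting point.
\end{corollary}

\begin{proof}
Take a power of two $q$ in $[m^2\ln m,2m^2\ln m]$, and regard the blocks as distinct points of $\mathbb F_q$. Choose independent uniform bijections $\phi_i:\mathbb F_q\to\{1,\ldots,q\}$. For each polynomial $p$ of degree less than $k$, give block $i$ the label $\phi_i(p(i))$. Let $\sigma_p$ sort the blocks by label, with ties broken by index. This list has $q^k\le m^{2.2k}$ members. We show that it is separated with probability $1-o(1)$.

Put $L=\lfloor4wq/m\rfloor$. For a fixed $p$ the labels are independent and uniform. By Chernoff's bound, a given cyclic interval of $L$ labels receives fewer than $w$ blocks with probability at most $e^{-w/2}$. There are $q^{k+1}$ choices of $p$ and the interval, so with probability $1-o(1)$ this never happens. In that case, blocks that are near in $\sigma_p$ have labels at cyclic distance at most $L$.

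Now fix $p\ne p'$ and $j$, and condition on $\phi_j$. Fewer than $k$ blocks have $p(i)=p'(i)$. For every other block $i\neq j$, its two labels form a uniform pair of distinct elements, independently over $i$. Both are within cyclic distance $L$ of the respective labels of $j$ with probability $O(L^2/q^2)=O(m^{-6/5})$. The probability that this happens for $30k$ blocks is at most $(O(m^{-1/5}))^{30k}=m^{-6k+o(k)}$. There are at most $m^{4.4k+1}$ triples $(p,p',j)$, and separation follows.

Fix bijections for which the list is separated. Draw $p$ uniformly and set
\[
t_i=\big(\phi_i(p(i))-U_i\big)/q,
\]
where the $U_i$ are independent and uniform on $[0,1]$. Then reflect all the keys on a coin flip. These keys are uniform and $k$-wise independent, and the order is symmetric. The order is $\sigma_p$ or its reverse unless two labels coincide, which has probability at most $m^2/(2q)=o(1)$. Theorem \ref{thm:sep} and Lemma \ref{lem:real} finish the proof.
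\end{proof}

Corollaries \ref{cor:upper} and \ref{cor:lower} together prove \eqref{equ:main}.

\begin{remark}
The same two probability estimates apply to $N\le m^{2k}$ independent uniform orders, each generated by independent points on a circle. Such a list is separated with probability $1-o(1)$. So, for fixed $\omega/\beta$, sampling polynomially many orders and adding their reverses gives, with probability $1-o(1)$, a scheme that diverges on some nonsingular linear system.
\end{remark}

\subsection{Arbitrary Short Lists of Orders.}

For shorter lists no separation is needed.

\begin{theorem}\label{thm:short}
There is an absolute constant $C'$ such that every distribution $\mu$ on $N$ orders satisfies $\gamma(\mu)\ge1-C'\sqrt N\,m^{-1/12}$. Hence, for fixed $\omega/\beta>0$, a symmetric distribution that gives convergence in expectation on all nonsingular linear systems has $\Omega(m^{1/6})$ orders in its support.
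\end{theorem}

\begin{proof}
We may assume that $m$ is large and $N\le m^{1/6}$. Now put $w=\lfloor m^{1/3}\rfloor$. Take $\Lambda_i$ from Lemma \ref{lem:dual}, and write $\Lambda_i(\sigma,\tau)=\ip{\one_\sigma}{\Lambda_i\one_\tau}$. This number has absolute value at most $K\sqrt{\mu_\sigma\mu_\tau}$. By \eqref{equ:cert}, the bilinear form
\[
M(y,y')=W(y+y')-W(y)-W(y')
\]
is positive semidefinite on the paths that start at zero. Let $h_j^\sigma$ be the \emph{step} that jumps from $0$ to $1$ at block $j$ in the order $\sigma$ and vanishes in the other orders. Writing $\le_\sigma$ for precedence in $\sigma$, we have
\begin{equation}\label{equ:M}
M(h_i^\sigma,h_j^\tau)=\Lambda_i(\sigma,\tau)\one[j\le_\tau i]+\Lambda_j(\tau,\sigma)\one[i\le_\sigma j].
\end{equation}
In particular $M(h_j^\sigma,h_j^\sigma)\le2K\mu_\sigma$.

At least $m-2Nw^2\ge m/2$ blocks have their position in $(w^2,m-w^2]$ in all $N$ orders. Choose $i$ uniformly among them. For fixed $\sigma,\tau$, write $X\approx Y$ if the mean of $|X-Y|$ over $i$ is $O(K\sqrt{\mu_\sigma\mu_\tau/w})$. Let $p^\sigma$ and $\tilde p^\sigma$ be the averages of $h_j^\sigma$ over the $w^2$ blocks and the $w$ blocks, respectively, that follow $i$ in $\sigma$. Let $n^\sigma$ be the average over the $w^2$ blocks that precede $i$.

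\emph{(a) The three averages are interchangeable.} The difference of any two of them is a fixed profile $(y_r)_{|r|\le w^2}$, translated to $\pos_\sigma(i)$. Its increments $u_r$ satisfy $\sum|u_ry_r|\le2$ and $\sum u_ry_r=\frac12\sum u_r^2\le1/w$. On this difference,
\[
W=\sum_ru_ry_r\,\Lambda_{\sigma(\pos_\sigma(i)+r)}(\sigma,\sigma)\ge0 .
\]
Sum over all positions in $(w^2,m-w^2]$. For each $r$, the factors $\Lambda$ add up to $\sum_j\Lambda_j(\sigma,\sigma)+O(K\mu_\sigma w^2)$. So the total is $O(K\mu_\sigma(m/w+w^2))$, and the mean of $W$ is $O(K\mu_\sigma/w)$. By the Cauchy--Schwarz inequality,
\[
M(p^\sigma,y')\approx M(\tilde p^\sigma,y')\approx M(n^\sigma,y')
\]
whenever $y'$ is an average of steps in $\tau$, even one that depends on $i$.

\emph{(b) Short shifts have little effect.} Fix $0<|r|\le w^2$. For a block $l$, let $l'$ be the block at offset $r$ from $l$ in $\sigma$, when there is one, and let $z_l=h_l^\sigma-h_{l'}^\sigma$. Then $M(z_l,z_l)\le8K\mu_\sigma$. Two such paths are $M$-orthogonal if their positions differ by more than $|r|$. Split them into $|r|+1$ orthogonal families. Bessel's inequality gives, for every $j$,
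\begin{equation}\label{equ:bessel}
\sum_lM(z_l,h_j^\tau)^2\le32K^2\mu_\sigma\mu_\tau|r| .
\end{equation}
For $1\le r\le w$, sum \eqref{equ:bessel} over $j$ and keep only the pairs in which $j$ is one of the $w^2$ blocks following $l$ in $\tau$. This yields $M(z_i,p^\tau)\approx0$. Averaging over $r$ and using (a), we get
\begin{equation}\label{equ:sharp}
M(p^\sigma,p^\tau)\approx M(h_i^\sigma,p^\tau).
\end{equation}
Next let $j$ be the first block of $\tau$. By \eqref{equ:M}, $M(z_l,h_j^\tau)=\Lambda_l(\sigma,\tau)-\Lambda_{l'}(\sigma,\tau)$ for all but at most $|r|$ blocks $l$. Since $|r|/m\le1/w$, \eqref{equ:bessel} gives
\begin{equation}\label{equ:const}
\Lambda_{i'}(\sigma,\tau)\approx\Lambda_i(\sigma,\tau)\qquad\text{uniformly for }|r|\le w^2 .
\end{equation}

\emph{(c) Evaluation.} Put $a=\Lambda_i(\sigma,\tau)$ and $a'=\Lambda_i(\tau,\sigma)$. Among the $w^2$ blocks that follow $i$ in $\tau$, let $\alpha^+$ be the fraction that come after $i$ in $\sigma$. Define $\alpha^-$ in the same way from the $w^2$ blocks that precede $i$ in $\tau$. By \eqref{equ:M} and \eqref{equ:const},
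\[
M(h_i^\sigma,p^\tau)\approx a'\alpha^+,\qquad M(h_i^\sigma,n^\tau)\approx a+a'\alpha^- .
\]
Comparing these by (a) gives $a\approx a'(\alpha^+-\alpha^-)$. Exchanging $\sigma$ and $\tau$ shows that $(|a'|-|a|)_+\approx0$. Therefore $|a'|(1-|\alpha^+-\alpha^-|)\approx0$. Numbers in $[0,1]$ satisfy $|\alpha^++\alpha^--1|\le1-|\alpha^+-\alpha^-|$. With (a) and \eqref{equ:sharp}, we conclude that
\begin{equation}\label{equ:eval}
2M(p^\sigma,p^\tau)\approx a+a'(\alpha^++\alpha^-)\approx\Lambda_i(\sigma,\tau)+\Lambda_i(\tau,\sigma).
\end{equation}

Finally, let $p=\sum_\sigma p^\sigma$, with increments $u_j^p$. The path $y=1-2p$ runs from $1$ to $-1$, and
\[
W(y)=2M(p,p)-2\sum_j\ip{u_j^p}{\Lambda_j1}.
\]
Note that $\sum_{\sigma,\tau}\sqrt{\mu_\sigma\mu_\tau}\le N$. By \eqref{equ:eval} and \eqref{equ:const}, each of the two terms of this difference equals $2\sum_{\sigma,\tau}\Lambda_i(\sigma,\tau)$ up to a mean error $O(KN/\sqrt w)$. So $W(y)=O(KN/\sqrt w)$ for some $i$, and \eqref{equ:cert} gives
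\[
1-\gamma(\mu)\le\frac1{2K}+O(KN/\sqrt w).
\]
Take $K=w^{1/4}/\sqrt N$. The second statement follows from Lemma \ref{lem:real}.
\end{proof}

\section{Conclusions}

Symmetry of the order does not by itself explain the convergence of RP-ADMM. With one sweep per multiplier update and a fixed ratio $\omega/\beta\in(0,1]$, a guarantee of convergence in expectation for all symmetric $k$-wise independent orders and all problems \eqref{equ:qp} requires $k$ of order $\log\log m$, and this order is enough. By Remark \ref{rem:avg} and Theorem \ref{thm:short}, the two sweeps of S-ADMM cannot be replaced by a symmetric average of $o(m^{1/6})$ single sweeps chosen independently of the data.

We have not determined the constant in \eqref{equ:main}. For symmetric distributions, the least number of random bits per iteration is located only between $\Omega(\log m)$ and $O(\log m\log\log m)$. Our convergence results concern the expected iterates and do not give almost sure convergence. Our counter-examples allow large blocks, and the threshold for scalar blocks may be smaller.

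\begin{thebibliography}{99}

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.} 3:1--122, 2011.

\bibitem{chyy} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.} 155:57--79, 2016.

\bibitem{clly} C. Chen, M. Li, X. Liu and Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. \emph{Math. Program.} 173:37--77, 2019.

\bibitem{dt} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145:451--482, 2014.

\bibitem{fk} M. A. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In \emph{FOCS}, 2018.

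\bibitem{hpv} W. M. Hoza, E. Pyne and S. Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. In \emph{ITCS}, LIPIcs 185, 7:1--7:20, 2021.

\bibitem{jpx} B. Jiang, J. Park and J. Xu. Subspace correction as a general framework for convex optimization algorithms. arXiv:2505.09765.

\bibitem{joffe} A. Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} 2:161--162, 1974.

\bibitem{pt} M. P\u{a}tra\c{s}cu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. In \emph{ICALP}, 2010.

\bibitem{sly} R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. \emph{Math. Oper. Res.} 45:233--271, 2020. arXiv:1503.06387.

\bibitem{vb} L. Vandenberghe and S. Boyd. Semidefinite programming. \emph{SIAM Rev.} 38:49--95, 1996.

\bibitem{xxs} P. Xiao, Z. Xiao and R. Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366.

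\bibitem{xxy} J. Xu, K. Xu and Y. Ye. A derandomized algorithm for RP-ADMM with symmetric Gauss-Seidel method. arXiv:1705.08389.

\end{thebibliography}

\end{document}
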